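# An Internal Model Principle for Newton-Based Extremum Seeking: Minimal Order and a Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Keywords:** Newton-based extremum seeking; Event-triggered control; Internal model principle; Reduced-order controllers; Averaging theory; Fundamental limitations.

**Abstract.** Newton-based extremum seeking makes the convergence rate independent of the unknown Hessian. For a map with $n$ inputs, it does so with a Riccati filter of $n(n+1)/2$ states. This paper proves that not one of these states can be removed. The result covers every smooth controller that demodulates the output linearly and has an exponentially stable average equilibrium, with arbitrary nonlinear filters and state-dependent dithers. If such a controller beats the heavy-ball factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per update on a class of Hessians with condition number $\kappa$, then it contains an estimator of the whole Hessian. The optimal factor is therefore the same for all orders from $n$ to $n(n+1)/2-1$, and it drops to zero at $n(n+1)/2$. With polynomial demodulation of fixed degree, Newton dynamics still require quadratically many states, whereas a new scheme of degree $n$ needs only $n+1$. Finally, in high dimension the heavy-ball barrier holds for every deterministic controller with $o(n^2)$ demodulation channels, whatever its memory, smoothness or triggering rule.

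## 1. Introduction

Extremum seeking optimizes an unknown map by perturbing its input and demodulating its output. Since the stability proof of Krstić and Wang [1], the usual design method has been to make an average system exponentially stable. For the gradient scheme, the poles of that system depend on the unknown Hessian. Ghaffari, Krstić and Nešić [2] removed this dependence with a Riccati filter that estimates the inverse Hessian. Later Newton-based designs, such as [3,4], also carry a matrix of states.

Event-triggered control [5] was brought into extremum seeking to save control updates [6]. Rodrigues, Oliveira, Krstić and Tabuada [7] combined it with the Riccati filter. In their linearized average system, the Hessian affects neither the decay rate nor the inter-event times, and their simulations show fewer updates than with the gradient scheme. Luo et al. [8] observed numerically that prior knowledge of the curvature saves updates as well.

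These works show that knowing the Hessian is sufficient. They leave open whether it is necessary. The Newton direction has only $n$ components, so one might hope to replace the Riccati filter by Hessian–vector products, adaptive gains, a low-rank model or an adaptive dither.

This paper answers that question.

- **Theorem 1** determines which pole regions can be guaranteed without identifying the Hessian. Any faster region requires $n(n+1)/2$ auxiliary states.
- **Theorem 2** shows that a controller with $p$ auxiliary states has at least $n-\sqrt{2p}$ poles that can be made arbitrarily slow.
- **Theorem 3** gives lower and upper bounds for nonlinear demodulation.
- **Theorem 4** treats nonsmooth controllers and arbitrary triggering mechanisms.

Theorem 1 is an internal model principle in the spirit of Francis and Wonham [9], in which the object to be modeled is the curvature of the map.

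The closest earlier result is the optimality of Polyak's heavy-ball method [10] among *linear time-invariant* gradient methods. Ugrinovskii, Petersen and Shames [11] derived it from the gain-margin theory of Khargonekar and Tannenbaum [12]; see also [13]. That result excludes adaptation, which is precisely how the Riccati filter escapes it. The classical oracle bound [14] allows nonlinear methods, but only gradient measurements and $O(n)$ steps. Lower bounds for function values [15] and for memory in nonsmooth optimization [16] concern other models. To our knowledge, the minimal order of a Hessian-independent extremum seeker has not been determined before.

**Notation.** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices with the Frobenius inner product, and $D=n(n+1)/2$ is its dimension. An overline denotes the mean over one dither period. The coefficient of $\xi^j$ in a power series is written $[\xi^j]$. For $\kappa>1$,
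$$q_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \varrho=\frac{\kappa-1}{\kappa+1}=\frac{2}{q_\kappa+1/q_\kappa}.$$

## 2. Review of Multivariable Newton-Based Extremum Seeking

As in [2,7], the plant is the unknown static map
$$y=Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad H\succ0. \tag{1}$$
Its input is $\theta=\hat\theta+S$, where $\hat\theta$ estimates $\theta^*$ and $S$ is a dither. Put $v=Q(\hat\theta)$ and $G=H(\hat\theta-\theta^*)$. Then
$$y=v+G^\top S+\tfrac12S^\top HS. \tag{2}$$

For sinusoidal dithers with nonresonant frequencies, there are periodic signals $M$ and $N$ with $\overline{My}=G$ and $\overline{Ny}=H$. The gradient scheme is $\dot{\hat\theta}=-KMy$, with $K\succ0$. The Newton scheme has the average system
$$\dot{\hat\theta}=-K\Gamma G,\qquad \dot\Gamma=\omega_r\Gamma-\omega_r\Gamma H\Gamma. \tag{3}$$
The symmetric matrix $\Gamma$ contributes $D$ states. At the equilibrium $(\theta^*,H^{-1})$, the Jacobian is $\operatorname{diag}(-K,-\omega_rI)$ for every $H$.

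## 3. General Extremum Seeking Controllers

### 3.1 Average Closed-Loop System

Let $z=(\hat\theta,\eta)$, with $\eta$ in an open subset of $\mathbb R^p$. Consider
$$\theta=\hat\theta+S(\omega t,z),\qquad \dot z=\sum_{j=0}^r f_j(\omega t,z)\,y^j, \tag{4}$$
where $S$ and the $f_j$ are $C^1$ and $2\pi$-periodic in their first argument. We call $p$ the *order* and $r$ the *degree*. By (2), the average system has the form
$$\dot z=F(z,v,G,H), \tag{5}$$
where $F$ is a polynomial of degree at most $r$ in $(v,G,H)$.

System (5) describes (4) for large $\omega$ [17, Ch. 10]. It also has an exact meaning at finite frequency. If $z$ is held during each period $T=2\pi/\omega$ while the right-hand side of (4) is integrated, then
$$z_{k+1}=z_k+T\,F(z_k,v_k,G_k,H). \tag{6}$$

**Assumption 1.** $F=F_0(z,v,G)+F_1(z,v)[H]$, where $F_0$ and $F_1$ are $C^1$ and $F_1(z,v):\mathbb S^n\to\mathbb R^{n+p}$ is linear.

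Every controller (4) of degree one satisfies Assumption 1, however nonlinear it is in $z$. So do the Lie bracket systems of [18], for which $F_1=0$. The lower bounds in Section 4 use only (5), not the way it was obtained.

Fix $Q^*$ and a nonempty open set $\Theta$ of optimizers.

**Definition 1.** A controller is *regular* on an open set $\mathcal H$ of Hessians if, for each $(H,\theta^*)\in\mathcal H\times\Theta$, system (5) has an equilibrium $z^*=(\theta^*,\eta^*)$ with Hurwitz Jacobian, and $z^*$ is continuous in $(H,\theta^*)$. The eigenvalues of this Jacobian are the *poles*.

Continuity is automatic if all these equilibria are reached from one initial state. Indeed, a trajectory attracted to an exponentially stable equilibrium is attracted to its continuation after a small change of parameters.

### 3.2 Linearized Average Closed-Loop System

Let $C=[\,I_n\;\;0\,]$. With derivatives taken at $(z,Q^*,0,H)$, define
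$$B=\partial_GF,\qquad J(z,H)=\partial_zF+BHC.$$
Since $\nabla Q(\theta^*)=0$, the linearization at $z^*$ is
$$\delta\dot z=J\,\delta z-BH\,\delta\theta^*. \tag{7}$$

By the implicit function theorem, $z^*$ is $C^1$. Differentiate the equilibrium equation in $\theta^*$ and in $H$, and use $Cz^*=\theta^*$. This gives
$$CJ^{-1}BH=I_n, \tag{8}$$
$$\partial_HF=-J\,\partial_Hz^*,\qquad \operatorname{rank}\partial_HF=\operatorname{rank}\partial_H\eta^*\le p. \tag{9}$$
From now on, $\theta^*\in\Theta$ is fixed and we write $z^*(H)$. Under Assumption 1, $\partial_HF=F_1$. Moreover, for fixed $z$, the matrix $B$ is independent of $H$ and $J(z,H)$ is affine in $H$.

**Definition 2.** A regular controller satisfying Assumption 1 *identifies the Hessian at* $H_0$ if $F_1(z^*(H_0),Q^*)$ is injective.

In that case $p\ge D$, by (9). Furthermore, with $\dagger$ denoting the pseudoinverse, the function
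$$\hat H(z,v)=-F_1(z,v)^\dagger F_0(z,v,0)$$
is $C^1$ near the equilibrium, and $\hat H(z^*(H),Q^*)=H$ for all $H$ near $H_0$. Thus a fixed function of the controller state and the output level converges exponentially to the Hessian.

### 3.3 Directions That the Controller Does Not Identify

**Lemma 1.** *Let Assumption 1 hold, and let the controller be regular on an open convex set $\mathcal H\ni H_0$. Put $z_0=z^*(H_0)$ and $\mathcal K=\ker F_1(z_0,Q^*)$. Then:*

*(a) $z^*(H)=z_0$ for all $H\in\mathcal H\cap(H_0+\mathcal K)$;*

*(b) $\dim\ker J(z_0,H)\ge\dim\ker H$ for all $H\in H_0+\mathcal K$, including those outside $\mathcal H$.*

*Proof:* The point $z_0$ is an equilibrium for every $H\in H_0+\mathcal K$. Within the convex set $\mathcal H\cap(H_0+\mathcal K)$, the condition $z^*(H)=z_0$ is closed by continuity. It is open by local uniqueness of nondegenerate equilibria. This proves (a).

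By (a) and (8), the identity
$$C\operatorname{adj}\big(J(z_0,H)\big)BH=\det J(z_0,H)\,I_n$$
holds near $H_0$ in $H_0+\mathcal K$. Both sides are polynomials, so it holds on the whole affine space. Hence $H^{-1}=CJ(z_0,H)^{-1}B$ on the dense subset where both inverses exist.

Let $H$ tend to a given $H_1$ within that subset. Exactly $\dim\ker H_1$ singular values of $H^{-1}$ become unbounded. At most $\dim\ker J(z_0,H_1)$ singular values of $CJ^{-1}B$ do so. This proves (b). $\square$

## 4. Convergence-Rate Analysis

For $H_0\succ0$, consider the uncertainty class
$$\mathcal H_\kappa=\{H:\ (1-\varrho)H_0\prec H\prec(1+\varrho)H_0\}.$$
The choice $H_0=\frac{\mu+L}2I$, $\kappa=L/\mu$ gives the class $\mu I\prec H\prec LI$.

A *pole region* is a compact convex subset $\Omega$ of the open left half-plane that has nonempty interior and is symmetric about the real axis. Let $\phi$ map the exterior of $\Omega$ conformally onto $\{|w|>1\}$, with $\phi(\infty)=\infty$. Define
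$$R(\Omega)=|\phi(0)|>1.$$
This number measures the distance from $\Omega$ to the origin relative to the size of $\Omega$. It is unchanged by a rescaling of time.

**Theorem 1 (Internal model principle).** *Let $\Omega$ be a pole region.*

*(a) Suppose $R(\Omega)>1/q_\kappa$. Let a controller satisfy Assumption 1, be regular on $\mathcal H_\kappa$, and have all its poles in $\Omega$ for every $H\in\mathcal H_\kappa$. Then it identifies the Hessian at $H_0$. In particular,*
$$p\ge n(n+1)/2.$$
*The Newton scheme meets this pole specification with exactly that order.*

*(b) Suppose $R(\Omega)<1/q_\kappa$. Then the specification is met by a linearly filtered gradient scheme, with $F_1=0$ and $p=\nu n$, where $\nu$ depends only on $\Omega$ and $\kappa$.*

*Proof:* Part A shows that one unidentified direction already imposes the barrier. Part B constructs the filter.

*A. Necessity of the Hessian Estimate*

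Suppose that $\mathcal K$ contains some $\Delta\ne0$. Scale $\Delta$ so that $H_0^{-1/2}\Delta H_0^{-1/2}$ has operator norm one and has $-1$ as an eigenvalue. Then $H_0+\zeta\Delta\in\mathcal H_\kappa$ for $-\varrho<\zeta<\varrho$, and $H_0+\Delta$ is singular.

The matrix $J(\zeta)=J(z_0,H_0+\zeta\Delta)$ is affine in $\zeta$, so it extends to $\zeta\in\mathbb C$. By Lemma 1 and continuity,
$$\operatorname{spec}J(\zeta)\subset\Omega\quad\text{for }\zeta\in[-\varrho,\varrho],\qquad 0\in\operatorname{spec}J(1). \tag{10}$$

We now use the arguments behind Vesentini's theorem and the Bernstein–Walsh lemma [19]. Let $g=\log|\phi|$ outside $\Omega$ and $g=0$ on $\Omega$. Define
$$U(\zeta)=\max\{g(s):\ s\in\operatorname{spec}J(\zeta)\}.$$
This function is continuous and nonnegative. Since $\|J(\zeta)\|=O(|\zeta|)$, it satisfies $U(\zeta)\le\log|\zeta|+O(1)$ at infinity.

We claim that $U$ is subharmonic. The sub-mean inequality is immediate where $U=0$. Suppose instead that $U(\zeta_0)=g(s_0)>0$, where $s_0$ is an eigenvalue of algebraic multiplicity $\ell$. Integrate over a small circle around $s_0$ to define
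$$h(\zeta)=\frac1\ell\operatorname{Re}\frac1{2\pi i}\oint\log\phi(s)\,\operatorname{tr}(sI-J(\zeta))^{-1}\,ds.$$
Near $\zeta_0$, this function is harmonic and equals the mean of $g$ over the $\ell$ enclosed eigenvalues. Hence $h\le U$, with equality at $\zeta_0$. This gives the sub-mean inequality at $\zeta_0$.

The Green function of $\mathbb C\setminus[-\varrho,\varrho]$ with pole at infinity is
$$V(\zeta)=\log\left|\frac{\zeta+\sqrt{\zeta^2-\varrho^2}}{\varrho}\right|.$$
On that domain, $U-V$ is subharmonic and bounded above, so its singularity at infinity is removable. By (10), it tends to zero on the segment. The maximum principle gives $U\le V$. Therefore
$$\log R(\Omega)=g(0)\le U(1)\le V(1)=\log(1/q_\kappa),$$
which contradicts the hypothesis. Thus $\mathcal K=\{0\}$.

For the last assertion of (a), choose a real point $-k\in\Omega$ and set $K=kI$, $\omega_r=k$ in (3).

*B. Sharpness of the Barrier*

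This is a gain-margin construction of the type in [12]. Shrink $\Omega$ slightly toward a real interior point $s_0$. This gives $\Omega'\subset\operatorname{int}\Omega$ with $R'=R(\Omega')<1/q_\kappa$. Let $\psi$ be the exterior map of $\Omega'$, normalized by $\psi(0)=R'$, and put
$$\Lambda(s)=1-\frac{\psi(s)+1/\psi(s)}{R'+1/R'}.$$
Then $\Lambda(0)=0$, and $\Lambda$ has a simple pole at infinity. Since $\psi+1/\psi$ omits $[-2,2]$ and $2/(R'+1/R')>\varrho$, the values of $\Lambda$ outside $\operatorname{int}\Omega$ stay a positive distance from $[1-\varrho,1+\varrho]$.

Subtract the linear term of $\Lambda$ at infinity. By Runge's theorem, the remainder can be approximated uniformly outside $\operatorname{int}\Omega$ by polynomials in $1/(s-s_0)$. By symmetry, their coefficients can be taken real. After adjusting the constant term, we obtain a real rational function $\tilde\Lambda$ that vanishes at $0$, has a simple pole at infinity, and omits $[1-\varrho,1+\varrho]$ outside $\operatorname{int}\Omega$.

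The filter $c(s)=-s/\tilde\Lambda(s)$ is proper and has no zero at the origin. Let $\nu$ be its order. Using a minimal realization in each channel, set
$$\dot{\hat\theta}=-c(s)\big[H_0^{-1}My\big].$$
The average equilibrium is $(\theta^*,0)$. Each pole solves $\tilde\Lambda(s)=\lambda$ for an eigenvalue $\lambda\in(1-\varrho,1+\varrho)$ of $H_0^{-1}H$. Hence each pole lies in $\Omega$. $\square$

If $H$ is known to lie in $H_0+\mathcal S$ for a subspace $\mathcal S\subset\mathbb S^n$, the same proof of necessity gives $p\ge\dim\mathcal S$. Each unknown parameter of the Hessian costs one state.

**Corollary 1.** *Consider controllers that satisfy Assumption 1 and are regular on $\mathcal H_\kappa$. Below, $o(1)$ refers to $\kappa\to\infty$ and is uniform in $n$ and in the controller.*

*(a) **Control updates.** The least achievable worst-case spectral radius of the linearization of (6) is*
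$$q_\kappa\quad\text{if } n\le p<D,\qquad\qquad 0\quad\text{if } p\ge D.$$

*(b) **Bandwidth.** If $p<D$ and all poles satisfy $\operatorname{Re}s\le-k<0$ and $|s|\le b$ throughout $\mathcal H_\kappa$, then*
$$\frac kb\le\left(\frac{3\sqrt3}2+o(1)\right)\frac1{\sqrt\kappa}.$$

*(c) **Dwell time.** Let $p<D$, and let all poles satisfy $\operatorname{Re}s\le-k<0$ throughout $\mathcal H_\kappa$. Hold the whole vector $F$ between events. Trigger when $\|F(t_j)-F(t)\|>\sigma\|F(t)\|$, in any norm, with $\sigma\in(0,1)$. If $\tau^*$ bounds the inter-event times of the linearized loop from below throughout $\mathcal H_\kappa$, then*
$$k\tau^*\le\frac\sigma{1-\sigma}\left(\frac{3\sqrt3}2+o(1)\right)\frac1{\sqrt\kappa}.$$

*Proof:* (a) For $0<q<1$, the disc $\Omega=\{|1+Ts|\le q\}$ has $R(\Omega)=1/q$. Theorem 1 gives the lower bound. It is attained with $p=n$ by the heavy-ball law
$$\eta_{k+1}=q_\kappa^2\eta_k-(1+q_\kappa^2)H_0^{-1}G_k,\qquad \hat\theta_{k+1}=\hat\theta_k+\eta_{k+1}.$$
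Its multipliers solve $w^2-(1+q_\kappa^2)(1-\lambda)w+q_\kappa^2=0$ with $|1-\lambda|<\varrho$, so they have modulus $q_\kappa$. For $p=D$, take $K=I/T$ and $\omega_r=1/T$ in (3). Any unused states can be reset to zero at each update.

(b) By enlarging $b$ slightly, we may assume $k<b$. The region is a circular segment with corner angle $\alpha=\arccos(k/b)$. A Möbius map that sends the corners to $0$ and $\infty$ turns the exterior into a sector of angle $2\pi-\alpha$. It takes $s=0$ and $s=\infty$ to the points of the unit circle with arguments $\pi-2\alpha$ and $\pi$. The power $\beta=\pi/(2\pi-\alpha)$ maps the sector onto a half-plane, and the Green function of the half-plane gives
$$R(\Omega)=\frac{\sin(\beta(\pi-\alpha))}{\sin(\beta\alpha)}.$$
Thus $\log R(\Omega)\sim\frac4{3\sqrt3}\frac kb$ as $k/b\to0$, and $R(\Omega)$ stays away from $1$ when $k/b$ stays away from $0$. Now use $\log R(\Omega)\le\log(1/q_\kappa)\sim2/\sqrt\kappa$.

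(c) In the linearized loop, $F(t)=F(0)+tJF(0)$ until the first event. Since $J$ is invertible, the initial state can be chosen so that $\|JF(0)\|=\|J\|\,\|F(0)\|\ne0$. The trigger condition then holds as soon as $t\|J\|>\sigma(1+t\|J\|)$. Hence $\|J\|\le\sigma/((1-\sigma)\tau^*)$, and (b) applies with this value of $b$. $\square$

By contrast, the Newton scheme with $K=kI$ and $\omega_r=k$ has $k\tau^*=\sigma/(1+\sigma)$ for every Hessian.

The next theorem places no bound on the bandwidth. It shows that a reduced-order controller cannot assign any positive rate to all Hessians, and it counts the poles that are lost.

**Theorem 2.** *Let Assumption 1 hold, let the controller be regular on $\{H\succ0\}$, and let $p<D$. Let $d$ be the largest integer with $d(d+1)/2\le p$. Then, for every $H_0\succ0$, there is $H_1\succeq0$ such that at least $n-d$ poles tend to zero along the segment from $H_0$ to $H_1$. The number $n-d$ cannot be increased.*

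*Proof:* We use the rank-reduction argument of Barvinok and Pataki; see [20]. Let $H_1$ have the least rank $d'$ among positive semidefinite matrices in $H_0+\mathcal K$. The symmetric matrices whose range lies in that of $H_1$ form a space of dimension $d'(d'+1)/2$. By (9), $\mathcal K$ has codimension at most $p$.

If $d'>d$, these two spaces share some $\Delta\ne0$. Moving from $H_1$ along $\Delta$ or $-\Delta$ then reaches a positive semidefinite matrix of smaller rank, which is impossible. Hence $d'\le d$.

By Lemma 1(a), the Jacobian along the segment is $J(z_0,H)$. By Lemma 1(b), its limit at $H_1$ has a kernel of dimension at least $n-d$.

For sharpness, apply the Newton scheme to the first $d$ inputs and the gradient scheme to the others, all with unit gains. The filter poles equal $-1$. The other poles are the eigenvalues of $-\operatorname{diag}(H_{11}^{-1},I)H$, where $H_{11}$ is the leading $d\times d$ block. This matrix is similar to a symmetric matrix with leading block $-I_d$. By interlacing, at least $d$ of its eigenvalues are at most $-1$. $\square$

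## 5. Nonlinear Demodulation

We now allow any degree $r$ in (4). A regular controller has *Newton response* on $\mathcal H$ if the transfer matrix of (7) from $\delta\theta^*$ to $\delta\hat\theta$ equals $(sI+K)^{-1}K$, with one fixed $K\succ0$, for all $H\in\mathcal H$. This is the response of (3).

**Theorem 3.** *(a) If a controller of degree $r$ has Newton response on a nonempty open set of Hessians, however small, then*
$$p\ge\frac{n(n+r)}{2r^2}.$$

*(b) There is a controller of degree $n$ and order $n+1$ that has Newton response on $\{H\succ0\}$. Its poles are $-\omega_r$ and the eigenvalues of $-K$. Its average system converges from every initial state in its domain.*

For $r=1$, the bound in (a) is exactly $D$.

*Proof:* Part A finds complex lines of Hessians that the controller cannot distinguish. Part B demodulates the adjugate of the Hessian directly.

*A. Lower Bound on the Order*

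Comparing the coefficients of $1/s$ in the two transfer matrices gives
$$CB(z^*(H),H)\,H=-K. \tag{11}$$
For fixed $z$, the matrix $B(z,H)$ has degree at most $r-1$ in $H$.

Choose $H_0$ where $\partial_H\eta^*$ has its maximal rank $\ell\le p$, and put $z_0=z^*(H_0)$. By the constant rank theorem, the set $X=\{H:z^*(H)=z_0\}$ is a manifold of codimension $\ell$ near $H_0$.

The polynomial map $H\mapsto F(z_0,Q^*,0,H)$ vanishes on $X$. By (9), it has $\ell$ components $P_1,\dots,P_\ell$ with independent differentials at $H_0$. Their real zero set is locally a manifold that contains $X$ and has the same dimension, so the two coincide near $H_0$.

Their complex zero set is locally the graph of a holomorphic function that is real on real arguments. By (11) and the identity theorem, $CB(z_0,H)H=-K$ on this complex zero set near $H_0$.

Expand
$$P_i(H_0+\zeta\Delta)=\sum_{j=1}^r\zeta^jP_{ij}(\Delta).$$
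Let $Z$ be the set of complex symmetric $\Delta$ at which all the homogeneous polynomials $P_{ij}$ vanish. There are at most $rp$ of them, so $\dim Z\ge D-rp$.

For $\Delta\in Z$ and small $\zeta$,
$$(H_0+\zeta\Delta)^{-1}=-K^{-1}CB(z_0,H_0+\zeta\Delta).$$
The right-hand side has degree at most $r-1$ in $\zeta$. The Neumann series on the left must therefore terminate, which gives $(H_0^{-1/2}\Delta H_0^{-1/2})^r=0$. Lemma 2 in the Appendix now yields
$$D-rp\le\frac{n^2}2\left(1-\frac1r\right).$$
This is the claimed bound.

*B. A Newton Scheme without a Matrix Filter*

Take $S_i(\tau)=a\sin((4n+1)^{i-1}\tau)$, with $a>0$. The integers $\sum_ik_i(4n+1)^{i-1}$ with $|k_i|\le2n$ are distinct. Hence no nonzero polynomial of degree at most $2n$ vanishes on this curve. It follows that $\overline{P(S)P'(S)}$ is an inner product on such polynomials. Every linear functional on them therefore has the form $P\mapsto\overline{wP(S)}$, for some trigonometric polynomial $w$.

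The homogeneous parts of $Q(\hat\theta+x)^j$ of degrees $2j$ and $2j-1$ in $x$ are
$$(\tfrac12x^\top Hx)^j\qquad\text{and}\qquad j(\tfrac12x^\top Hx)^{j-1}G^\top x.$$
For a standard Gaussian vector $x$, define
$$m_j=\frac{\mathbb E(\frac12x^\top Hx)^j}{j!},\qquad W_j=\frac{\mathbb E[xx^\top(\frac12x^\top Hx)^j]}{j!}.$$
Extracting a homogeneous part and taking a Gaussian moment are linear operations. So there are periodic signals $N_j$ and $M_j$, independent of the map, such that
$$\overline{N_jy^j}=m_j,\qquad \overline{M_jy^j}=W_{j-1}G,\qquad j=1,\dots,n.$$

For small $\xi$, Gaussian integration gives
$$m(\xi):=\sum_j m_j\xi^j=\det(I-\xi H)^{-1/2},\qquad W(\xi):=\sum_j W_j\xi^j=m(\xi)(I-\xi H)^{-1}.$$
Thus $m^{-2}=\det(I-\xi H)$ and $m^{-3}W=\operatorname{adj}(I-\xi H)$. Taking leading coefficients,
$$[\xi^n]m^{-2}=(-1)^n\det H,\qquad [\xi^{n-1}]m^{-3}W=(-1)^{n-1}\operatorname{adj}H. \tag{12}$$

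Write $\eta(\xi)=1+\sum_{j=1}^n\eta_j\xi^j$, and define the polynomials
$$\chi(\eta)=[\xi^n]\eta(\xi)^{-2},\qquad c_j(\eta)=[\xi^{n-j}]\eta(\xi)^{-3}.$$
With one further state $\gamma>0$, the controller is
$$\dot\eta_j=\omega_r(N_jy^j-\eta_j),\qquad \dot\gamma=\omega_r\gamma\big(1-\gamma\chi(\eta)^2\big),$$
$$\dot{\hat\theta}=K\gamma\chi(\eta)\sum_{j=1}^nc_j(\eta)M_jy^j.$$

In the average system, $\eta_j\to m_j$ exponentially. Next,
$$\frac{d}{dt}\gamma^{-1}=\omega_r(\chi^2-\gamma^{-1}),$$
so $\gamma^{-1}$ stays positive and tends to $(\det H)^2$. The error $\hat\theta-\theta^*$ obeys a linear equation whose matrix tends to $-K$, by (12). It therefore converges exponentially.

At the equilibrium, the Jacobian is block triangular with diagonal blocks $-K$, $-\omega_rI_n$ and $-\omega_r$. Also $\delta\dot{\hat\theta}=-K(\delta\hat\theta-\delta\theta^*)$, which is the Newton response. $\square$

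For $n\ge3$, this controller has fewer states than the Riccati filter. Its price is a ratio of dither frequencies that grows at least exponentially with $n$.

## 6. Arbitrary Event-Triggering Mechanisms

In a fixed dimension, Theorem 1 does not extend to all event-triggered controllers. The conjugate gradient method [21] can be run by triggering when the gradient becomes orthogonal to the held control. It stores $O(n)$ numbers and stops after at most $n$ events. We now show that such mechanisms lose their advantage as $n$ grows.

A *controller with $m$ channels* works in rounds. Before each round, it uses all past data to choose $m$ linear functionals of the quadratic polynomial $Q$. It then receives their values. Its estimate after $N$ rounds is any deterministic function $\hat\theta_N$ of the data. No smoothness, time invariance or memory bound is assumed.

Any integral of $y$ against a demodulation signal is such a functional, for any dither fixed at the start of the round. Thus (6) with degree one has $m=n+p$. The average event-triggered gradient loop has $m=n$ for every trigger. Indeed, after the initial reading, the signal $G(t)=G(t_k)+(t-t_k)Hu_k$ reveals only $Hu_k$ on each inter-event interval, where $u_k$ is the held control.

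**Theorem 4.** *For all $\kappa>1$, $N\ge1$ and $\varepsilon\in(0,1)$, there is $c>0$ with the following property. For every controller with $1\le m\le cn^2$ channels, some map (1) with $I\prec H\prec\kappa I$ satisfies*
$$\|\hat\theta_N-\theta^*\|\ge(1-\varepsilon)\,q_\kappa^N\,\|\hat\theta_0-\theta^*\|>0.$$

Both the factor $q_\kappa$ and the order $n^2$ are sharp. Chebyshev iteration achieves $2q_\kappa^N$ with $n$ channels, and $D+n$ channels determine $\theta^*$ in one round.

*Proof:* We use Nesterov's tridiagonal quadratic [14], with its directions hidden at random as in parallel lower bounds [22]. The additional step is a small correction of the Hessian that conceals these directions exactly from general linear measurements.

Assume $\hat\theta_0=0$. Put $q=q_\kappa$, $a=(\kappa+1)/2$ and $b=(\kappa-1)/4$. Let $A$ be the $\ell\times\ell$ tridiagonal matrix with diagonal $a$ and off-diagonal $-b$. Its spectrum lies in $(1,\kappa)$.

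Since $A(q,\dots,q^\ell)^\top/b=e_1+q^{\ell+1}e_\ell$, the vector $x=A^{-1}e_1$ is within $q^{\ell+1}$ of $(q,\dots,q^\ell)^\top/b$. We can therefore fix $\ell>N$, depending only on $\kappa$, $N$ and $\varepsilon$, such that
$$\Big(\sum_{i>N}x_i^2\Big)^{1/2}\ge(1-\varepsilon/2)\,q^N\|x\|. \tag{13}$$

Because $n\ge c^{-1/2}$, we may assume $n\ge\ell$. Take $\ell$ disjoint blocks of $n'=\lfloor n/\ell\rfloor$ coordinates. Let $v_i$ be supported on block $i$, with independent random entries $\pm1/\sqrt{n'}$. These vectors are orthonormal. Define
$$H_j=aI-b\sum_{i<j}(v_iv_{i+1}^\top+v_{i+1}v_i^\top).$$
Then $H_\ell^{-1}v_1=\sum_ix_iv_i$. We construct a map $Q(\theta)=\frac12\theta^\top H\theta-v_1^\top\theta$ with $H$ close to $H_\ell$.

Each measurement is $\langle P,H\rangle$ plus a linear function of $v_1$, for some $P\in\mathbb S^n$. Let $\mathcal W_j$ be the span of the matrices $P$ used in rounds $1,\dots,j$, with $\mathcal W_0=\{0\}$. Let $\Pi_j$ be the orthogonal projector onto $\mathcal W_j\cap\mathcal W_{j-1}^\perp$. Its rank is at most $m$.

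Answer round $j$ as if the Hessian were $\sum_{i\le j}\Pi_iH_i$. By induction, $\Pi_j$ depends only on $v_1,\dots,v_{j-1}$, and the answers in round $j$ depend only on $v_1,\dots,v_j$. Now set
$$H=H_\ell+E,\qquad E=\sum_{j=1}^N\Pi_j(H_j-H_\ell).$$
Then $\Pi_jH=\Pi_jH_j$ for every $j\le N$. All the answers are therefore exact for this one map.

The matrix $H_j-H_\ell$ involves only $v_j,\dots,v_\ell$, so it is independent of $\Pi_j$. Its diagonal is zero. Its entries above the diagonal are centered and uncorrelated, with variance at most $(b/n')^2$. Summing over orthonormal bases of the ranges of the $\Pi_j$ gives
$$\mathbb E\|E\|_F^2\le2Nm(b/n')^2\le8Nb^2\ell^2c.$$
By Markov's inequality, $\|E\|_F^2\le24Nb^2\ell^2c$ with probability at least $2/3$.

Let $w=\sum_{i>N}x_iv_i$. This vector is symmetrically distributed and independent of $\hat\theta_N$. Thus $\hat\theta_N^\top w\le0$ with probability at least $1/2$, and in that case
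$$\|\hat\theta_N-H_\ell^{-1}v_1\|\ge\|w\|.$$

Choose signs for which both events occur. For small $c$, we have $I\prec H\prec\kappa I$, and hence $\|\theta^*-H_\ell^{-1}v_1\|\le\|E\|_F\|x\|$. By (13),
$$\frac{\|\hat\theta_N-\theta^*\|}{\|\theta^*\|}\ge\frac{(1-\varepsilon/2)q^N-\|E\|_F}{1+\|E\|_F}.$$
This is at least $(1-\varepsilon)q^N$ when $c$ is small enough. $\square$

## 7. Examples

The Hessian simulated in [7] is
$$H=\begin{bmatrix}100&30\\30&20\end{bmatrix},$$
with eigenvalues $10$ and $110$. Suppose that only this spectral range is known, so that $\kappa=11$. By Corollary 1(a), no regular controller (6) of degree one with two auxiliary states can guarantee a factor below $q_{11}\approx0.537$ per update. With the three states of the Riccati filter, every factor is available.

The gap widens with the condition number. For $n=20$ and $\kappa=10^4$, such a controller with $209$ auxiliary states asymptotically needs at least about $50$ updates per factor $e$ of decay in the worst case. The heavy-ball law achieves this with $20$ states. With $210$ states, the linearized loop can be made deadbeat.

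## 8. Conclusions

Among smooth averaging-based designs with linear demodulation, the Riccati filter has minimal order. Any such controller that beats the square-root barrier contains a Hessian estimator, and any controller with fewer states is no faster per update, in the worst case, than the heavy-ball law. In high dimension, event-triggering cannot overcome the barrier without quadratically many channels.

Several questions remain open. Theorem 3 does not determine the exact minimal order for $r>1$, and its lower bound requires the exact Newton response. Theorem 4 covers deterministic controllers only, and the dependence of $c$ on $\kappa$ has not been optimized. We also do not know whether Newton response with $O(n)$ states requires the very large dither frequencies used in Section 5.

## Appendix A. Symmetric Nilpotent Matrices

The following estimate is a special case of the orbit dimension formula of Kostant and Rallis [23]. We include a direct proof.

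**Lemma 2.** *The complex symmetric $n\times n$ matrices $A$ with $A^r=0$ form a variety of dimension at most $\frac12n^2(1-1/r)$.*

*Proof:* These matrices lie in finitely many similarity classes. A tangent vector at $A$ to the symmetric part of one class is a symmetric matrix of the form $[X,A]=XA-AX$.

The map $X\mapsto[X,A]$ sends skew-symmetric matrices to symmetric ones, and symmetric matrices to skew-symmetric ones. These two restrictions have equal rank, because
$$\operatorname{tr}([X,A]Y)=-\operatorname{tr}(X[Y,A])$$
and the trace form is nondegenerate on each of the two spaces. The symmetric matrices in the image thus account for half of its dimension.

Put $k_j=\dim\ker A^j-\dim\ker A^{j-1}$, so that $\sum_{j=1}^rk_j=n$. By Frobenius' formula, the matrices commuting with $A$ form a space of dimension $\sum_jk_j^2\ge n^2/r$. The image therefore has dimension at most $n^2-n^2/r$, and the claim follows. $\square$

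## References

[1] M. Krstić and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica*, 36:595–601, 2000.

[2] A. Ghaffari, M. Krstić, and D. Nešić. Multivariable Newton-based extremum seeking. *Automatica*, 48:1759–1767, 2012.

[3] C. Labar, E. Garone, M. Kinnaert, and C. Ebenbauer. Newton-based extremum seeking: A second-order Lie bracket approximation approach. *Automatica*, 105:356–367, 2019.

[4] F. Karimi, M. Mojiri, M. Ghadiri-Modarres, and A. Mohammadpour. Multivariable Newton-based extremum seeking with bounded update rates. arXiv:2609.28728, 2026.

[5] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Transactions on Automatic Control*, 52:1680–1685, 2007.

[6] V. H. P. Rodrigues, T. R. Oliveira, L. Hsu, M. Diagne, and M. Krstić. Event-triggered and periodic event-triggered extremum seeking control. *Automatica*, 174:112161, 2025.

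[7] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and P. Tabuada. Event-triggered Newton extremum seeking for multivariable optimization. arXiv:2601.14416, 2026.

[8] R. Luo, P. H. S. Coutinho, V. H. P. Rodrigues, T. R. Oliveira, and M. Krstić. Towards co-designed event-triggered extremum seeking. arXiv:2608.10246, 2026.

[9] B. A. Francis and W. M. Wonham. The internal model principle of control theory. *Automatica*, 12:457–465, 1976.

[10] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

[11] V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 155:111129, 2023.

[12] P. P. Khargonekar and A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Transactions on Automatic Control*, 30:1005–1013, 1985.

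[13] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833, 2015.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[16] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *Conference on Learning Theory*, 2022.

[17] H. K. Khalil. *Nonlinear Systems*. Prentice Hall, 3rd edition, 2002.

[18] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson. Lie bracket approximation of extremum seeking systems. *Automatica*, 49:1538–1552, 2013.

[19] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

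[20] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23:339–358, 1998.

[21] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, 49:409–436, 1952.

[22] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10:451–463, 1994.

[23] B. Kostant and S. Rallis. Orbits and representations associated with symmetric spaces. *American Journal of Mathematics*, 93:753–809, 1971.
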